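# Projection-free optimization under the Kurdyka–Łojasiewicz property without a slope condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known Kurdyka–Łojasiewicz (KL) rates for Frank–Wolfe variants rest on a sufficient slope condition. This condition restricts the feasible set, and its constant enters the rates. We remove it. For every compact convex set in $\mathbb R^n$, accessed through a linear minimization oracle (LMO), we give a method whose iterates have finite length and converge at the KL rates of the projected gradient method. An iteration uses one gradient and, in an amortized sense, $O(n)$ LMO calls. For KL exponent $1/2$ and condition number $L/\mu$, accuracy $\varepsilon$ costs $O(\frac L\mu\log\frac1\varepsilon)$ gradients and $O(n\frac L\mu\log\frac1\varepsilon)$ LMO calls.

We also prove that in large dimension the number of LMO calls is optimal up to a constant, for every exponent in $(0,1/2]$. The lower bound holds for randomized methods and a known quadratic objective.

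## 1 Introduction

Projection-free methods minimize a smooth function $f$ over a compact convex set $\Omega\subset\mathbb R^n$ on which linear optimization is much easier than projection. The best known are the Frank–Wolfe (FW) method [9] and its away-step (AFW), pairwise (PFW) and fully corrective variants [13].

For non convex objectives with the KL property, Rinaldi and Zeffiro [22, 23] proved convergence of the iterates, with rates, for methods equipped with their Short Step Chain (SSC). They make two assumptions on the method: the SSC must terminate, and every selected direction must have at least a fraction $\tau>0$ of the steepest feasible slope. They verify these for suitable methods on polytopes, on sets with smooth boundary, and on products of such sets. For exponent $1/2$ their bound is $O(\tau^{-2}\frac L\mu\log\frac1\varepsilon)$ gradients. For the AFW and the PFW, their estimate of $\tau$ is proportional to the ratio between pyramidal width and diameter. This ratio can be arbitrarily small. It is $1/n$ for the cube [13], and it is $O(1/\sqrt n)$ for every $n$-dimensional polytope [8].

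In this paper we obtain the same conclusions on every compact convex set, with absolute constants in place of $\tau$ (Theorem 5.2). We then show that our number of LMO calls cannot be improved in the worst case (Theorem 6.1). For exponent $1/2$, the coefficients of $\log(1/\varepsilon)$ compare as follows.

| | Feasible sets | Gradients | LMO calls |
|---|---|---|---|
| AFW, PFW with SSC [22, 23] | polytopes | $O(\tau^{-2}L/\mu)$ | $O(\tau^{-2}L/\mu)$ |
| Theorem 5.2 | compact convex | $O(L/\mu)$ | $O(nL/\mu)$ |
| Theorem 6.1, any method | compact convex | unlimited | $\Omega(nL/\mu)$ |

On every polytope we thus save a factor of order at least $n$ in gradients with respect to the pyramidal width bound, with no loss in the order of LMO calls. These results concern oracle calls. Between two calls, our method projects on the convex hull of the stored LMO answers and computes the mean of an explicit log-concave density, which costs far more than an AFW step. Moreover, on special sets where $\tau$ is independent of $n$, the methods of [22] have a smaller LMO bound.

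Approximating projected gradient steps with an LMO is the idea of conditional gradient sliding [14], and inexact steps under KL assumptions are studied, e.g., in [2, 4]. A single projection can be approximated by cutting planes in the dual (see, e.g., [15]), but restarting this computation at every step costs a second factor $\log(1/\varepsilon)$. For convex objectives, the recent work [17] obtains $O(\log(1/\varepsilon))$ oracle calls in fixed dimension, using cutting planes and reusing LMO answers. It is the closest result to our upper bound. Other recent results treat special structures, such as convex objectives on the spectrahedron [10] or strongly convex maximization under the KL property [1]. Our inner procedure combines full correction with the center of gravity method [16], Boltzmann densities as in [12], and a halving tolerance as in [6]. The main point of the analysis is a potential that grows by only $O(n)$ when the point to be projected moves.

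LMO lower bounds such as [11, 21] concern convex problems whose dimension grows with the number of calls. Gradient lower bounds under Polyak–Łojasiewicz inequalities are given in [19, 24]. Our construction shows that the dimension and the number of gradient steps *multiply*. It borrows randomly rotated chains from [7], geometrically decreasing blocks from [24], and hidden sign vectors from [5, 20].

Section 2 fixes the notation. Section 3 introduces centroid queries, and Section 4 uses them to define the method. Section 5 contains the convergence results and Section 6 the lower bound. The more technical proofs are in the appendix.

## 2 Notation and preliminaries

We consider the problem $\min\{f(x)\mid x\in\Omega\}$, where $\Omega\subset\mathbb R^n$ is compact and convex with diameter $D$, and $\nabla f$ is $L$-Lipschitz on $\Omega$. An LMO call at $u$ returns a point $s(u)\in\operatorname{argmax}_{s\in\Omega}\langle u,s\rangle$. We write $\log_2^+t=\max\{0,\log_2t\}$ and
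$$\operatorname{gap}(x)=\max_{s\in\Omega}\langle\nabla f(x),x-s\rangle,\qquad \pi_f(x)=\operatorname{dist}(-\nabla f(x),N_\Omega(x)),$$
with $N_\Omega$ the normal cone. Both quantities vanish exactly at stationary points. The second is the steepest feasible slope used in [22].

A *desingularizing function* is a continuous concave $\varphi:[0,\eta)\to\mathbb R_{\ge0}$ with $\varphi(0)=0$, which is $C^1$ with $\varphi'>0$ on $(0,\eta)$. The *KL inequality* at $x^*\in\Omega$, with radius $r\in(0,\infty]$, reads
$$\varphi'(f(x)-f(x^*))\,\pi_f(x)\ge1\quad\text{for all }x\in\Omega\cap B_r(x^*)\text{ with }0<f(x)-f(x^*)<\eta. \tag{2.1}$$
If $f$ and $\Omega$ are semialgebraic, it holds at every point for some $\varphi,\eta,r$ [3]. The exponent is $\theta$ when $\varphi(t)=\frac M\theta t^\theta$. For $\theta=1/2$ the inequality becomes $\pi_f^2\ge2\mu(f-f(x^*))$, with $\mu=1/(2M^2)$.

Let $q_z(y)=\frac12\|y-z\|^2$. For a closed convex set $C$, let $\Pi_C$ be the projection on $C$ and $v_C(z)=\min_Cq_z$. By strong convexity,
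$$q_z(x)-v_C(z)\ge\tfrac12\|x-\Pi_C(z)\|^2\qquad\text{for }x\in C. \tag{2.2}$$
Given $x\in\Omega$ and $z=x-\nabla f(x)/L$, we set
$$x^+=\Pi_\Omega(z),\qquad\Delta(x)=q_z(x)-v_\Omega(z).$$
The function $\Delta$ is continuous and vanishes exactly at stationary points. The point $x^+$ is used only in the analysis.

**Lemma 2.1.** *With $x,z$ as above, let $C$ be closed and convex with $x\in C\subset\Omega$. Let $y=\Pi_C(z)$ and $d=q_z(x)-q_z(y)$. Then*
$$\|y-x\|^2\le2d,\qquad Ld\le f(x)-f(y)\le3Ld.$$
*Moreover, $L\Delta(x)\le\operatorname{gap}(x)$ and $\pi_f(x^+)^2\le8L^2\Delta(x)$.*

The proof is in Section 8.1. We also need Grünbaum's inequality in the following form.

**Proposition 2.2** ([18, Lemma 5.12]). *A closed halfspace containing the mean of a log-concave probability density has probability at least $1/e$.*

## 3 Centroid queries

Let $P\subset\Omega$ be a nonempty polytope, $z\in\mathbb R^n$, $y=\Pi_P(z)$ and $u^*=z-y$. The dual objective of the projection on $P$, shifted to have minimum $0$, is
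$$\Psi_{P,z}(u)=\max_{s\in P}\langle u,s-z\rangle+\tfrac12\|u\|^2+v_P(z)=\max_{s\in P}\Gamma_s(u), \tag{3.1}$$
where
$$\Gamma_s(u)=\langle u,s-y\rangle+\tfrac12\|u-u^*\|^2.$$
Since $y\in P$ and $\langle u^*,s-y\rangle\le0$ for $s\in P$, we have
$$\tfrac12\|u-u^*\|^2\le\Psi_{P,z}(u)\le D\|u-u^*\|+\tfrac12\|u-u^*\|^2. \tag{3.2}$$

The fully corrective FW method applied to $q_z$ would call the LMO at $u^*$. Given a tolerance $T>0$, we call it at the *centroid* $\bar u(P,z,T)$, the mean of the density proportional to $\exp(-(n+1)\Psi_{P,z}/T)$. Progress is measured by the potential
$$U(P,z,T)=\ln\int_{\mathbb R^n}\exp\Big(-\frac{n+1}T\Psi_{P,z}(u)\Big)du.$$

**Lemma 3.1.** *The following properties hold.*

1. *$U(P,z,T)\le U(P,z,\lambda T)\le U(P,z,T)+n\ln\lambda$ for $\lambda\ge1$.*
2. *The mean of $\Psi_{P,z}$ under the above density is at most $nT/(n+1)$.*
3. *$U(P,z',T)\le U(P,z,2T)+(n+1)\|z'-z\|^2/T$ for every $z'$.*
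4. *For every positive $\Theta\ge D^2$,*
$$n\ln\frac{2\min\{T,\Theta\}}{\sqrt{n\Theta}}-\frac32(n+1)\le U(P,z,T)\le\frac n2\ln\frac{2\pi T}{n}.$$

The proof is in Section 8.1. The next alternative holds on every set, and it takes the place of the slope condition.

**Proposition 3.2.** *Let $\bar u=\bar u(P,z,T)$, $s=s(\bar u)$ and $P'=\operatorname{conv}(P\cup\{s\})$. If $\Gamma_s(\bar u)\le T$, then $v_P(z)-v_\Omega(z)\le T$. Otherwise*
$$U(P',z,T)\le U(P,z,T)-0.45+\frac{n+1}T\big(v_P(z)-v_{P'}(z)\big). \tag{3.3}$$

*Proof.* For every $x\in\Omega$,
$$q_z(x)\ge\langle\bar u,z-x\rangle-\tfrac12\|\bar u\|^2\ge\langle\bar u,z-s\rangle-\tfrac12\|\bar u\|^2=v_P(z)-\Gamma_s(\bar u).$$
This proves the first claim.

Assume now $\Gamma_s(\bar u)>T$, and write $\beta=(n+1)/T$ and $\Psi=\Psi_{P,z}$. On the epigraph $\{(u,t)\mid t\ge\Psi(u)\}$, consider the log-concave density proportional to $e^{-\beta t}$. Its marginal in $u$ is proportional to $e^{-\beta\Psi}$, and $t-\Psi(u)$ has mean $1/\beta$. By Lemma 3.1(2), its mean is therefore a point $(\bar u,\bar t)$ with $\bar t\le T$.

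Let $\ell\le\Gamma_s$ be the affine function tangent to $\Gamma_s$ at $\bar u$. The halfspace $\{t\le\ell(u)\}$ contains $(\bar u,\bar t)$. By Proposition 2.2, the set $\{t\ge\Gamma_s(u)\}$ then has probability at most $1-1/e$. Integrating in $t$ gives
$$\int e^{-\beta\max\{\Psi,\Gamma_s\}}\le(1-1/e)\int e^{-\beta\Psi}.$$
By (3.1), $\max\{\Psi,\Gamma_s\}=\Psi_{P',z}+v_P(z)-v_{P'}(z)$. Since $\ln(1-1/e)<-0.45$, we obtain (3.3). ∎

## 4 A first order projection-free method with the CQC procedure

### 4.1 The CQC procedure

The Centroid Query Chain (CQC) repeats centroid queries until the projection on $P$ is certified.

> **Algorithm 1: CQC$(P,z,T)$**
> 1. Compute $y=\Pi_P(z)$, $\bar u=\bar u(P,z,T)$ and $s=s(\bar u)$.
> 2. If $\Gamma_s(\bar u)\le T$, return $(P,y)$.
> 3. Set $P=\operatorname{conv}(P\cup\{s\})$ and go to Step 1.

**Lemma 4.1.** *The CQC terminates. If it makes $N$ LMO calls and returns $(P',y)$, then $q_z(y)-v_\Omega(z)\le T$ and*
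$$0.45(N-1)\le U(P,z,T)-U(P',z,T)+\frac{n+1}T\big(v_P(z)-v_\Omega(z)\big). \tag{4.1}$$

*Proof.* Sum (3.3) over the executions of Step 3, and use that $v_{P'}(z)\ge v_\Omega(z)$. The potential is bounded below by Lemma 3.1(4), so there are finitely many executions. The accuracy of $y$ follows from Proposition 3.2. ∎

### 4.2 Descent sequences and their amortized cost

The outer method keeps the same polytope $P$ from one iteration to the next. Its only parameter is $L$.

> **Algorithm 2: First order method with CQC**
>
> **Initialization.** $x_0\in\Omega$, $P=\{x_0\}$, $k=0$.
> 1. Compute $z_k=x_k-\nabla f(x_k)/L$ and $\operatorname{gap}(x_k)$. If the gap is $0$, stop. If $k=0$, set $T=\operatorname{gap}(x_0)/L$.
> 2. Set $(P,y)=\mathrm{CQC}(P,z_k,T)$.
> 3. If $q_{z_k}(x_k)-q_{z_k}(y)<T$, set $T=T/2$ and go to Step 2.
> 4. Set $x_{k+1}=y$, $T=8T$, $k=k+1$ and go to Step 1.

If the method stops, we extend $\{x_k\}$ as a constant sequence. We set
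$$E=\max\{LD^2,\operatorname{gap}(x_0)\}.$$

**Proposition 4.2.** *Every iteration of Algorithm 2 is finite, and*
$$f(x_k)-f(x_{k+1})\ge\frac L2\max\big\{\|x_{k+1}-x_k\|^2,\ \Delta(x_k)\big\}. \tag{H}$$
*If $x_k$ is not stationary, the total number of LMO calls made up to the computation of $x_{k+1}$ is at most*
$$(n+1)\Big(54(k+1)+11\log_2^+\frac{12E}{f(x_k)-f(x_{k+1})}\Big). \tag{4.2}$$

*Proof.* We call an execution of Step 2 a *round*. We first show that at the start of every round
$$x_k\in P\qquad\text{and}\qquad\Delta(x_k)\le4T. \tag{4.3}$$
The inclusion is clear, and the inequality holds initially by Lemma 2.1. Consider a round satisfying (4.3), and let $d=q_{z_k}(x_k)-q_{z_k}(y)$. By Lemma 4.1, $d\le\Delta(x_k)\le d+T$.

**Case 1:** $d<T$. Then $\Delta(x_k)<2T$, so (4.3) holds after $T$ is halved.

**Case 2:** $d\ge T$. Then $d\ge\Delta(x_k)/2$, and Lemma 2.1 with $C=P$ gives (H). For $\xi=z_{k+1}-z_k$ we have
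$$\|\xi\|^2\le4\|x_{k+1}-x_k\|^2\le8d\le32T. \tag{4.4}$$
Also $\|x_{k+1}-x_k^+\|^2\le2T$ by (2.2). Using (2.2) again, for every $x\in\Omega$,
$$\begin{aligned}q_{z_{k+1}}(x_{k+1})-q_{z_{k+1}}(x)&=q_{z_k}(x_{k+1})-q_{z_k}(x)+\langle\xi,x-x_{k+1}\rangle\\&\le T-\tfrac12\|x-x_k^+\|^2+\langle\xi,x-x_k^+\rangle+\langle\xi,x_k^+-x_{k+1}\rangle\\&\le T+\tfrac12\|\xi\|^2+\|\xi\|\sqrt{2T}\le25T.\end{aligned}$$
Hence $\Delta(x_{k+1})\le4\cdot8T$, which proves (4.3). When $\Delta(x_k)>0$, (4.3) allows only finitely many halvings, so every iteration is finite.

We now count the calls. Let $\Theta=E/L$, and let $T_0\le\Theta$ be the initial tolerance. Let $R$ be the number of rounds in iterations $0,\dots,k$, let $T_*$ be the tolerance of the last one, and set $\Lambda=\log_2^+(\Theta/T_*)$. Since $T_*=T_0\,8^k\,2^{-(R-1-k)}$, we have
$$R\le4k+1+\Lambda.$$

By (4.3), the last term of (4.1) is at most $4(n+1)$ in every round. Between rounds, halving $T$ does not increase $U$. When the iterate changes, Lemma 3.1(1, 3) and (4.4) give
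$$U(P,z_{i+1},8T)\le U(P,z_i,16T)+4(n+1)\le U(P,z_i,T)+6.8(n+1).$$
By Lemma 3.1(4), the initial potential exceeds the final one by at most
$$n\ln\big(\sqrt{\pi/2}\;2^\Lambda\big)+\tfrac32(n+1)\le(n+1)(0.7\Lambda+1.8).$$
We sum (4.1) over the rounds and add the $k+1$ calls of Step 1. The total is at most
$$k+1+R+\frac{n+1}{0.45}\big(4R+6.8k+0.7\Lambda+1.8\big)\le(n+1)(54k+14+11\Lambda).$$
Finally, $f(x_k)-f(x_{k+1})\le3L\Delta(x_k)\le12LT_*$ by Lemma 2.1 and (4.3). This bounds $\Lambda$ and proves (4.2). ∎

**Corollary 4.3.** *The limit points of a sequence in $\Omega$ satisfying (H) are stationary, and*
$$\min_{i\le k}\pi_f(x_i^+)\le4\sqrt{\frac{L(f(x_0)-\min_\Omega f)}{k+1}}.$$

*Proof.* By (H), $\sum_i\Delta(x_i)\le2(f(x_0)-\min_\Omega f)/L$. Both claims follow from the continuity of $\Delta$ and Lemma 2.1. ∎

## 5 Convergence properties

The points $x_k^+$ play the role of the auxiliary sequence of [22]. However, $f(x_k^+)$ may be smaller than $f(x_{k+1})$, which the abstract convergence result of [22] does not allow. We therefore give a version adapted to (H), proved in Section 8.2 along the lines of [2]. Let
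$$h_k=f(x_k)-f(x^*),\qquad\omega(t)=16\varphi(t/2)+14\sqrt{t/L}.$$

**Proposition 5.1.** *Assume (2.1). Let $\{x_k\}\subset\Omega$ satisfy (H) and*
$$0\le h_0<\eta,\qquad x_k\in B_r(x^*)\Rightarrow h_{k+1}\ge0,\qquad\|x_0-x^*\|+\omega(h_0)<r. \tag{5.1}$$
*Then $\{x_k\}$ stays in $B_r(x^*)$ and converges to a stationary point $\tilde x$ with $f(\tilde x)=f(x^*)$. Moreover,*
$$h_k-h_{k+1}\ge\min\Big\{\frac{h_k}{12},\ \frac1{16L\,\varphi'(h_k/2)^2}\Big\}\quad\text{if }h_k>0, \tag{5.2}$$
$$\|x_k-\tilde x\|\le\sum_{i\ge k}\|x_{i+1}-x_i\|\le\omega(h_k). \tag{5.3}$$

Conditions (5.1) are the usual localization conditions of [2, 22], here free of $\tau$. We can now state the main result.

**Theorem 5.2.** *Let $\Omega\subset\mathbb R^n$ be any compact convex set, and let $\{x_k\}$ be generated by Algorithm 2.*

**(a)** *Under (2.1) and (5.1), all the conclusions of Proposition 5.1 hold, and the number of LMO calls is bounded by (4.2).*

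**(b)** *Assume in addition that $\varphi(t)=\frac M\theta t^\theta$ with $\theta\in(0,\frac12]$. Let $\kappa(t)=12+64LM^2t^{2\theta-1}$. For $\varepsilon\in(0,h_0)$, let $I=\lceil\log_2(h_0/\varepsilon)\rceil$ and*
$$K_\varepsilon=\begin{cases}(12+64LM^2)\,I&\text{if }\theta=\frac12,\\[2pt]12I+\dfrac{64LM^2}{1-2^{2\theta-1}}\,\varepsilon^{2\theta-1}&\text{if }\theta<\frac12.\end{cases}$$
*Then an iterate with $h_k\le\varepsilon$ is found with at most $K_\varepsilon$ gradients and*
$$(n+1)\Big(54K_\varepsilon+11\log_2^+\frac{12E\,\kappa(\varepsilon)}\varepsilon\Big) \tag{5.4}$$
*LMO calls. For $\theta=\frac12$ the function $\kappa$ is constant, and*
$$h_k\le(1-1/\kappa)^kh_0,\qquad\|x_k-\tilde x\|=O\big((1-1/\kappa)^{k/2}\big).$$
*For $\theta<\frac12$,*
$$h_k=O\big(k^{-1/(1-2\theta)}\big),\qquad\|x_k-\tilde x\|=O\big(k^{-\theta/(1-2\theta)}\big).$$

**(c)** *Assume that a KL inequality holds at every stationary point, as it does for semialgebraic $f$ and $\Omega$. Then for every $x_0$ the sequence has finite length and converges to a stationary point $x^*$, and (5.2), (5.3) hold for all large $k$.*

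*Proof.* Part (a) follows from Propositions 4.2 and 5.1.

For (b), inequality (5.2) gives $h_k-h_{k+1}\ge h_k/\kappa(h_k)$, with $\kappa\ge12$ non increasing. Hence at most $\lceil\kappa(t)\ln2\rceil\le\kappa(t)$ indices satisfy $h_k\in(t,2t]$. Summing over $t=2^i\varepsilon$ with $0\le i<I$, at most $K_\varepsilon$ indices satisfy $h_k>\varepsilon$. For the last of them $h_k-h_{k+1}\ge\varepsilon/\kappa(\varepsilon)$, so (4.2) gives (5.4). The rates for $h_k$ follow from these estimates, and those for the iterates from (5.3).

For (c), let $x^*$ be a limit point. It is stationary by Corollary 4.3, and $f(x_k)\downarrow f(x^*)$. Since $\omega(t)\to0$ as $t\to0$, some tail of the sequence satisfies (5.1). Proposition 5.1 applies to this tail. ∎

## 6 Analysis of the worst case

For convex objectives in fixed dimension, the LMO complexity is logarithmic without any growth condition [17]. One may thus ask whether the product $nK_\varepsilon$ in (5.4) is necessary. The next result shows that it is. Methods may use any measurable rule to choose their queries and their output.

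**Theorem 6.1.** *Let $p,I\ge1$ and $n\ge2$ be integers with $n\ge3\cdot10^6\,p\,2^I\ln n$. There are a quadratic $f$ on $\mathbb R^n$ with $L=1$, a starting point $X_0$, a number $h_0>0$, and a family of compact convex sets $\Omega\ni X_0$, each with an LMO, with the following properties.*

1. *For every set in the family, with $f^*=\min_\Omega f$, we have $f(X_0)-f^*=h_0$ and $E\le6nh_0$. Moreover, with $\mu=10^{-9}/p$,*
$$\pi_f(X)^2\ge2\mu(f(X)-f^*)\qquad\text{for all }X\in\Omega\text{ with }f(X)-f^*<2h_0.$$
2. *Consider a randomized method that knows $f$ and $X_0$ and makes at most $npI/20$ LMO calls. On some set in the family, with probability at least $1/2$, its output $X$ is infeasible or satisfies $f(X)-f^*>2^{-I-5}h_0$.*

The proof is in Section 8.3. The sets hide a chain of more than $pI$ descent directions. Each direction becomes visible to the LMO only after about $n/2$ new random signs have been found, and all the sign vectors occupy the same coordinates.

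**Corollary 6.2.** *Under the assumptions of Theorem 5.2(b), for $n$ large enough, reaching accuracy $\varepsilon$ with probability greater than $1/2$ requires in the worst case*

- *$\Omega\big(n\frac L\mu\log\frac{h_0}\varepsilon\big)$ LMO calls if $\theta=\frac12$, $L/\mu\ge10^9$ and $h_0\ge64\varepsilon$;*
- *$\Omega\big(nLM^2\varepsilon^{2\theta-1}\big)$ LMO calls if $\theta<\frac12$ and $\varepsilon$ is small enough.*

*On the instances used, these bounds match (5.4) up to a factor depending only on $\theta$ whenever $\log n=O(K_\varepsilon)$. This includes the smallest $n$ allowed by Theorem 6.1.*

*Proof.* Replacing $\Omega$ by $\lambda\Omega$ and $f$ by $L\lambda^2f(\cdot/\lambda)$, we can prescribe $L$ and $h_0$ without changing $L/\mu$ or $E/h_0$. We take $x^*$ to be a global minimizer, $r=\infty$ and $\eta=2h_0$, so that (5.1) holds.

For $\theta=1/2$, apply Theorem 6.1 with $p=\lfloor10^{-9}L/\mu\rfloor$ and $I=\lfloor\log_2(h_0/\varepsilon)\rfloor-5$.

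For $\theta<1/2$, take $I=1$, $h_0=64\varepsilon$ and $p=\lfloor2\cdot10^{-9}LM^2(128\varepsilon)^{2\theta-1}\rfloor$. Then $\mu=10^{-9}L/p$ satisfies $2\mu M^2\ge\eta^{1-2\theta}$. Therefore $Mt^{\theta-1}\sqrt{2\mu t}\ge1$ on $(0,\eta)$, which gives (2.1).

In both cases $E\le6nh_0$, so (5.4) is $O(n(K_\varepsilon+\log n))$. ∎

## 7 Conclusions

The KL guarantees of the projected gradient method can be obtained from an LMO on every compact convex set, with no slope condition. The amortized price is $O(n)$ LMO calls per gradient, and the resulting number of calls is optimal in large dimension. Two questions remain open: whether the centroid can be replaced by a query that is cheap in practice, and whether the lower bound persists when $n$ is small compared with $L/\mu$.

## 8 Appendix

### 8.1 Proofs of the elementary lemmas

*Proof of Lemma 2.1.* The bound on $\|y-x\|$ is (2.2). Expanding the squares,
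$$Ld=-\langle\nabla f(x),y-x\rangle-\tfrac L2\|y-x\|^2.$$
For $C=\Omega$ this gives $L\Delta(x)\le\operatorname{gap}(x)$. The two-sided descent lemma gives
$$Ld\le f(x)-f(y)\le Ld+L\|y-x\|^2\le3Ld.$$
Finally, $L(z-x^+)\in N_\Omega(x^+)$, so that
$$\pi_f(x^+)\le\|\nabla f(x^+)-\nabla f(x)+L(x-x^+)\|\le2L\sqrt{2\Delta(x)}.\qquad∎$$

*Proof of Lemma 3.1.* Write $\Psi=\Psi_{P,z}$.

(1) The first inequality holds because $\Psi\ge0$. For the second, convexity and $\Psi(u^*)=0$ give $\Psi(u^*+\lambda v)\ge\lambda\Psi(u^*+v)$. Now substitute $u=u^*+\lambda v$ in the integral.

(2) The derivative of $\lambda\mapsto U(P,z,\lambda T)$ at $1$ is $(n+1)/T$ times the mean of $\Psi$. Differentiation under the integral is justified by (3.2). By (1), this derivative is at most $n$.

(3) By (3.1), $\Psi_{P,z'}-\Psi$ is affine with gradient $z-z'$, and it is nonnegative at $u^*$. Thus, by (3.2),
$$\Psi_{P,z'}(u)\ge\Psi(u)-\tfrac14\|u-u^*\|^2-\|z'-z\|^2\ge\tfrac12\Psi(u)-\|z'-z\|^2.$$

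(4) The upper bound follows from (3.2) and the Gaussian integral. For the lower bound, let $\rho=\min\{T,\Theta\}/\sqrt\Theta$. By (3.2), $\Psi\le3T/2$ on the ball of radius $\rho$ around $u^*$. This ball contains a cube of side $2\rho/\sqrt n$. ∎

### 8.2 Proof of Proposition 5.1

Let $d_k=h_k-h_{k+1}$. By (H) and Lemma 2.1,
$$\begin{gathered}\max\{\|x_{k+1}-x_k\|,\|x_k^+-x_k\|\}\le2\sqrt{d_k/L},\qquad\pi_f(x_k^+)\le4\sqrt{Ld_k},\\h_k-6d_k\le f(x_k^+)-f(x^*)\le h_k.\end{gathered} \tag{8.1}$$
We prove by induction that $h_k\ge0$ and $\|x_k-x^*\|+\omega(h_k)<r$. This holds for $k=0$. If it holds for $k$, then $h_{k+1}\ge0$ by (5.1). Thus $d_k\le h_k$, so $\|x_k^+-x_k\|\le\omega(h_k)$ and $x_k^+\in B_r(x^*)$. We claim that
$$2\sqrt{d_k/L}\le\omega(h_k)-\omega(h_{k+1}). \tag{8.2}$$
This is trivial if $h_k=0$, so let $h_k>0$.

**Case 1:** $d_k\ge h_k/12$. Then
$$\sqrt{d_k}\le d_k\sqrt{12/h_k}\le7\big(\sqrt{h_k}-\sqrt{h_{k+1}}\big),$$
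which gives (8.2).

**Case 2:** $d_k<h_k/12$. By (8.1), $h_k/2<f(x_k^+)-f(x^*)<\eta$. The KL inequality at $x_k^+$ and the monotonicity of $\varphi'$ give $1\le4\varphi'(h_k/2)\sqrt{Ld_k}$. By concavity,
$$2\sqrt{d_k/L}\le8\varphi'(h_k/2)\,d_k\le16\big(\varphi(h_k/2)-\varphi(h_{k+1}/2)\big),$$
which again gives (8.2).

Together, (8.1) and (8.2) complete the induction and yield (5.3). The two cases also prove (5.2), which forces $h_k\to0$. The limit is stationary by Corollary 4.3. ∎

### 8.3 Proof of Theorem 6.1

**Parameters.** Let $m=\lfloor(n-1)/2\rfloor$ and $m'=n-1-m\ge m$. Then $m\ge10^6p\,2^I\ln m$. We write points of $\mathbb R^n$ as $X=(x,y,t)\in\mathbb R^m\times\mathbb R^{m'}\times\mathbb R$. Let $\nu=1/100$, $J=p(I+1)\le m/2$, and
$$\delta_j^2=\frac{2^{-\lfloor(j-1)/p\rfloor}}{16m}\quad(1\le j\le J),\qquad S_j=\sum_{i>j}\delta_i^2,\qquad S=S_0.$$
Then $1/(16m)\le S\le10^{-7}$, and
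$$S_j\le2p\,\delta_{j+1}^2\ \ (j<J),\qquad S\le2^{I+1}p\,\delta_J^2,\qquad S_j\ge2^{-I-1}S\ \ (j\le pI). \tag{8.3}$$
Define $\psi$ by $\psi(0)=0$ and $\psi'(a)=\min\{1,\max\{0,(9-a)/2\}\}$. This function is concave and non decreasing, with $\psi(a)=a$ for $a\le7$, $\psi\le8$ and $a\psi'(a)\le9$. Let
$$\gamma=\max_a\big(\psi(a)-4-\nu a^2/2\big).$$
We have $\gamma\in[3.5,4]$, and the maximum is attained at some $a^*\in[0,9]$.

**The instances.** The hidden data are orthonormal vectors $e_1,\dots,e_J\in\mathbb R^{m'}$ and vectors $c_j\in\{\pm\delta_{j+1}^2\}^m$ for $0\le j<J$. We set $c_J=0$, so that $\|c_j-c_{j+1}\|_\infty\le2\delta_{j+1}^2$ for all $j<J$. For $(u,w)\in\mathbb R^m\times\mathbb R^{m'}$, write $a_i=\langle w,e_i\rangle/\delta_i$ and
$$\chi_j(w)=\sum_{i\le j}\delta_i^2(\psi(a_i)-4)-\frac\nu2\|w\|^2.$$
Let $H(u,w)$ be the maximum of the following *pieces*:
$$\begin{aligned}W&=\|u\|_\infty-10S-\tfrac\nu4\|w\|^2,\\A_j&=\chi_j(w)+\|u-c_j\|_\infty&&(0\le j\le J),\\A_j'&=\chi_j(w)+\tfrac14\delta_{j+1}^2\big(2+\psi(a_{j+1})\big)&&(0\le j<J).\end{aligned}$$
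A piece is *active* where it equals $H$. Since $\psi'$ is $\frac12$-Lipschitz and the $e_i$ are orthonormal, each piece becomes convex after adding $\frac12\|w\|^2$. Hence $G=H+\frac12\|w\|^2$ is convex. With $G^*$ its conjugate and $\rho=99.5\sqrt S$, we define
$$\Omega=\{(x,y,t)\mid\|y\|\le\rho,\ G^*(x,y)\le t\le1\},$$
$$f(x,y,t)=t+\tfrac12\|x\|^2-\tfrac12\|y\|^2,\qquad X_0=(0,0,10S).$$

**Elementary properties.** All the pieces $A_j,A_j'$ are at most $\|u\|_\infty+4S-\frac\nu2\|w\|^2$, while $A_0\ge\|u\|_\infty-S-\frac\nu2\|w\|^2$. Therefore
$$\text{only }W\text{ is active if }\|w\|\ge75\sqrt S,\qquad W\text{ is inactive if }\|w\|<60\sqrt S. \tag{8.4}$$
Since $\chi_j\le\gamma(S-S_j)$ and $\gamma\ge3.5$, we also have
$$A_j(0,w)\le\gamma S-S_j,\qquad A_j'(0,w)\le\gamma S-S_j,\qquad W(0,w)\le-10S. \tag{8.5}$$

The function $G^*$ is infinite for $\|x\|_1>1$, and $G^*\ge-G(0,0)\ge-4S$. For $\|x\|_1\le1$, the inequality $H\ge W$ gives $G^*(x,y)\le10S+\|y\|^2$. So $\Omega$ is compact and convex, it contains $X_0$, and with $Z=\{(x,y)\mid\|x\|_1\le1,\ \|y\|\le\rho\}$,
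$$Z\times\{1\}\subset\Omega\subset Z\times[-4S,1]. \tag{8.6}$$

Testing the conjugate at $(u,w)=(0,y)$ gives
$$f(x,y,t)\ge-H(0,y)\qquad\text{on }\Omega. \tag{8.7}$$
If $(x,y)\in\partial G(u,w)$ and $t=G^*(x,y)$, Fenchel's equality gives
$$f(x,y,t)=-H(u,w)+\tfrac12\|x+u\|^2-\tfrac12\|u\|^2-\tfrac12\|y-w\|^2. \tag{8.8}$$

By (8.5) and (8.7), $f^*\ge-\gamma S$. The point $w^*=a^*\sum_i\delta_ie_i$ maximizes $\chi_J$, with value $\gamma S$, and $\|w^*\|\le\rho$. Hence $A_J$ is active at $(0,w^*)$ and $(0,w^*)\in\partial G(0,w^*)$. By (8.8), $f^*=-\gamma S$. Thus $h_0=(10+\gamma)S\in[13S,14S]$. By (8.6), $D\le3$ and $\operatorname{gap}(X_0)\le14S$, so $E\le9\le6nh_0$.

**Lemma 8.1.** *If $(x,y)\in\partial G(u,w)$ and $\sigma^2=\|x+u\|^2+\|y-w\|^2$, then*
$$\gamma S-H(u,w)\le2.1\cdot10^6\,p\,\sigma^2.$$

*Proof.* By the subdifferential rule for a maximum, $(x,y-w)$ is a convex combination of vectors $(\xi_Q,\nabla_wQ)$, one for each active piece $Q$. Here $\xi_Q\in\partial_uQ$, so $\|\xi_Q\|_1\le1$. For $Q\in\{A_l,A_l'\}$,
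$$\nabla_wQ=\sum_ib_i\delta_ie_i-\nu w, \tag{8.9}$$
where $b_i=\psi'(a_i)$ for $i\le l$, $b_{l+1}=\psi'(a_{l+1})/4$ if $Q=A_l'$, and $b_i=0$ otherwise.

Suppose first that $\|w\|\ge60\sqrt S$, that is, $\nu\|w\|^2\ge36S$. Since $a\psi'(a)\le9$, every piece, including $W$, satisfies $\langle\nabla_wQ,w\rangle\le-\frac\nu2\|w\|^2$. Hence $\sigma\ge\frac\nu2\|w\|$. From $H\ge A_0\ge-\frac\nu2\|w\|^2$ we get $\gamma S-H\le\nu\|w\|^2\le400\sigma^2$.

Suppose now that $\|w\|<60\sqrt S$, so that $W$ is inactive. Let $j\in\{0,\dots,J\}$ be maximal with $a_1,\dots,a_j\ge7$. For $i<j$,
$$A_{i+1}-A_i\ge(3-2)\delta_{i+1}^2>0,\qquad A_{i+1}-A_i'\ge\big(\tfrac34\psi(a_{i+1})-\tfrac92\big)\delta_{i+1}^2>0.$$
All active pieces therefore have index at least $j$.

Decompose vectors as $w=w_\parallel+w_\perp$ with respect to $\operatorname{span}(e_1,\dots,e_j)$. On this subspace $\chi_j$ is $\nu$-strongly concave with maximum $\gamma(S-S_j)$. By (8.9), its gradient at $w_\parallel$ is $(y-w)_\parallel$. Hence
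$$\gamma(S-S_j)-\chi_j(w_\parallel)\le\frac{\|(y-w)_\parallel\|^2}{2\nu}.$$
Again by (8.9), $\nu\|w_\perp\|\le\|(y-w)_\perp\|+\sqrt{S_j}$. Since $H\ge A_j\ge\chi_j(w_\parallel)-\frac\nu2\|w_\perp\|^2$, we obtain
$$\gamma S-H\le\gamma S_j+\frac{\sigma^2+S_j}\nu\le100\sigma^2+104S_j.$$
If $j=J$ we are done. Otherwise $a:=a_{j+1}<7$, and by (8.3) it suffices to prove $\sigma\ge\nu\delta_{j+1}$.

Let $\lambda$ be the weight of $A_j$ in the convex combination. Every other active piece has $b_{j+1}\ge1/4$, so
$$\sigma\ge\langle y-w,e_{j+1}\rangle\ge\delta_{j+1}\Big(\frac{1-\lambda}4-\nu a\Big).$$
The right-hand side is at least $\nu\delta_{j+1}$ if $a\le-1$. The same holds if $\lambda\le2/3$, because $\frac1{12}-\frac7{100}>\nu$.

It remains to consider $a>-1$ and $\lambda>2/3$. Then $A_j$ is active, so $A_j\ge A_j'$ and $\zeta=u-c_j\ne0$. Since $\langle\xi_{A_j},\zeta\rangle=\|\zeta\|_\infty$, we have
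$$\langle x,\zeta\rangle\ge(2\lambda-1)\|\zeta\|_\infty\ge\tfrac13\|\zeta\|_\infty,\qquad\langle u,\zeta\rangle\ge\langle c_j,\zeta\rangle\ge-\tfrac1{16}\|\zeta\|_\infty.$$
Therefore $\|x+u\|_1\ge1/4$, and $\sigma\ge1/(4\sqrt m)=\delta_1\ge\nu\delta_{j+1}$. ∎

**Proof of property 1.** Let $X=(x,y,t)\in\Omega$ with $f(X)-f^*<2h_0$, so that $f(X)<24S$. If $\|y\|=\rho$, then (8.4) and (8.7) would give $f(X)>34S$. Hence $\|y\|<\rho$. Also $t\le f(X)+\rho^2/2<1$. So $\Omega$ coincides with the epigraph of $G^*$ near $X$.

If $\pi_f(X)\ge1/2$, the claim is trivial. Otherwise, choose $(u',w',-\lambda)\in N_\Omega(X)$ with
$$\|(u'+x,\ w'-y,\ 1-\lambda)\|=\pi_f(X).$$
Then $\lambda>1/2$. It follows that $t=G^*(x,y)$ and that $(u,w)=(u',w')/\lambda$ belongs to $\partial G^*(x,y)$. Equivalently, $(x,y)\in\partial G(u,w)$. Moreover,
$$\lambda(u+x,\ w-y)=(u'+x,\ w'-y)-(1-\lambda)(x,-y).$$
Since $\|(x,y)\|\le2$, this gives $\sigma\le6\pi_f(X)$. By (8.8) and Lemma 8.1,
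$$f(X)-f^*\le3\cdot10^6\,p\,\sigma^2\le\frac{\pi_f(X)^2}{2\mu}.$$

**The oracle.** For a direction with nonnegative last coordinate, the LMO returns a fixed maximizer over $Z\times\{1\}$. This is valid by (8.6). We normalize every other direction as $(u,w,-1)$.

If $\|w\|\le100\sqrt S$, let $Q$ be the first active piece in the order $W,A_0,A_0',A_1,\dots,A_J$. The LMO returns
$$x=\xi_Q,\qquad y=w+\nabla_wQ,\qquad t=\langle u,x\rangle+\langle w,y\rangle-G(u,w).$$
Here $\xi_Q=0$ if $Q=A_j'$. If $Q$ contains a term $\|u-c\|_\infty$, list the coordinates by decreasing $|u_i|$, breaking ties by index, and take the first $i$ maximizing $|u_i-c_i|$. Then $\xi_Q$ is the $i$-th coordinate vector multiplied by $\operatorname{sign}(u_i-c_i)$, where $\operatorname{sign}0=1$.

We have $(x,y)\in\partial G(u,w)$ and $t=G^*(x,y)$, so the answer is optimal over the whole epigraph of $G^*$. It is also feasible. Indeed, if $Q=W$ then $y=(1-\nu/2)w$ has norm at most $\rho$, and otherwise $\|y\|\le76\sqrt S$ by (8.4) and (8.9).

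If $\|w\|>100\sqrt S$, the LMO returns the answer for $\bar w=100\sqrt S\,w/\|w\|$. This answer has $y=\rho w/\|w\|$, which also maximizes $\langle w-\bar w,y\rangle$ on $\Omega$, so it is valid.

By (8.4), an answer can depend on the hidden data only for queries $(u,w,-1)$ with $\|w\|<75\sqrt S$. We call these queries *relevant*.

**Proof of property 2.** Draw the frame $(e_i)$ and all the signs uniformly and independently. By averaging, it suffices to show that every deterministic method fails with probability at least $1/2$. We treat the output $(x,y,t)$ as an additional query $(0,y,-1)$. The total number of queries is then $N\le npI/20+1\le mpI/8$.

We run the method against a simulator that reveals the data gradually. In state $j$, initially $0$, the simulator has revealed $e_1,\dots,e_j$, the vectors $c_0,\dots,c_{j-1}$, and some entries of $c_j$. It gives the true answer to queries that are not relevant. On a relevant query, it reveals the hidden entries of $c_j$ in the order of the above list, until it finds an entry $c_{j,i}$ whose sign is opposite to $\operatorname{sign}u_i$. If the hidden entries run out first, it reveals $e_{j+1}$, moves to state $j+1$ and continues. In state $J$ all the data are known and it gives the true answer.

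Suppose the scan ends in a state $j<J$ at coordinate $i$. Then $|u_i-c_{j,i}|=|u_i|+\delta_{j+1}^2$. Every coordinate $i'$ that is still hidden comes later in the list and satisfies $|u_{i'}-c_{j,i'}|\le|u_i-c_{j,i}|$. So $A_j(u,w)$ and $\xi_{A_j}$ are determined by the revealed data, and
$$A_j\ge\chi_j+\delta_{j+1}^2.$$
The simulator answers by applying the rule of the LMO to the pieces up to $A_j$ only. Its answer thus depends only on revealed data.

This answer is the true one if $|a_l|\le1$ for all $l>j$. Indeed, for $j\le l<J$ we then have
$$A_{l+1}-A_l\le(-3+2)\delta_{l+1}^2<0,\qquad A_l'\le\chi_l+\tfrac34\delta_{l+1}^2\le\chi_j+\delta_{j+1}^2\le A_j.$$

We now bound the probabilities of two events in the simulated run.

*The final state is at least $pI$.* Given the past, each revealed entry ends the scan with probability $1/2$. The expected number of revealed entries is therefore at most $2N\le mpI/4$. Reaching state $pI$ requires $mpI$ entries, so by Markov's inequality this event has probability at most $1/4$.

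*Some relevant query has $|\langle w,e_l\rangle|>\delta_J$ for a vector $e_l$ hidden when the query is posed.* Given the past, $e_l$ is uniform on the unit sphere of a subspace of dimension $d\ge m/2$. On such a sphere, a fixed linear form of norm at most $1$ exceeds $\alpha$ in absolute value with probability at most $2e^{-d\alpha^2/2}$ [25, Lemma 2.2]. By (8.3) and a union bound, the event has probability at most
$$2NJ\exp\Big(-\frac{m\,\delta_J^2}{4\cdot75^2S}\Big)\le2m^3\exp\Big(-\frac m{45000\,p\,2^I}\Big)\le\frac14.$$

With probability at least $1/2$ neither event occurs. In that case the simulated run is the true run, and its final state is some $j<pI$. For the output, $H(0,y)$ is attained by $W$ or by a piece of index at most $j$. By (8.5), $H(0,y)\le\gamma S-S_j$. If the output is feasible, (8.7) and (8.3) give
$$f(x,y,t)-f^*\ge S_j\ge2^{-I-1}S>2^{-I-5}h_0.\qquad∎$$
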